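# How many cells does lineage tracing need? A sharp sampling threshold for generic time-homogeneous branching SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lineage tracing experiments often sequence a small fraction of a growing population. We determine how small this fraction can be for a time-homogeneous branching SDE on the torus, with smooth gradient drift, known diffusivity, and unknown smooth positive birth and death rates. Cells are sampled at a single time with a known probability $q\to0$. The number sampled from each population diverges, and their dated lineage tree is observed without error. For a generic model, given bounds on its smoothness, we prove that $n$ cells suffice to estimate the drift and both rates consistently when $nq^{\min(1,2\lambda_1/r)}\to\infty$. Here $r$ is the growth rate and $\lambda_1$ is the slowest relaxation rate along ancestral lineages. Otherwise, no method consistently distinguishes the model from certain nearby models with a different drift. For one population of $N$ cells the threshold is $n=N^{\min(1/2,\,2\lambda_1/(r+2\lambda_1))}$, so reconstruction can be possible when no two sampled cells are close relatives. We also allow unknown state-dependent diffusion, and find the exact threshold for distinguishing any two generic reversible models.

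## 1 Introduction

Sequencing destroys cells, so their dynamics must be inferred from snapshots. A state may be abundant because cells move towards it or because they multiply there, and snapshots confound these explanations [1]. The consistency theory of Lavenant et al. [2] assumes that proliferation is absent. Later identifiability results for snapshots include [3, 4].

Lineage tracing adds the genealogy of the sequenced cells, and several methods use it to infer dynamics [5, 6, 7]. Ventre et al. [8] proved that it can separate motion from proliferation. They weight each cell by $2^{-m}$, where $m$ counts its observed divisions. From a dense time course this recovers the underlying SDE, provided that no cell dies and every cell is sequenced. With death or subsampling the method is biased, and they argue that some bias is inherent in the data. They also ask how large the sampling probability must be, and propose the heuristic criterion $q\,e^{\int(b-d)}\ge1$, where $b$ and $d$ are the birth and death rates.

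We ask the same question about all possible methods, and answer it for generic time-homogeneous models. There is a sharp threshold. Above it, one timepoint determines the landscape, the birth rate and the death rate. Below it, the ambiguity is indeed inherent in the data, even though the observed tree is arbitrarily large.

### Mathematical overview

Cells move in $\mathcal X=\mathbb R^g/\mathbb Z^g$ according to

$$\mathrm dX_t=-\nabla\Psi(X_t)\,\mathrm dt+\sqrt\tau\,\mathrm dB_t .$$

They divide at rate $b(x)>0$ and die at rate $d(x)>0$. Let $\mathcal M_\tau$ be the space of smooth models $\theta=(\nabla\Psi,b,d)$ whose growth rate $r$ is positive, with the $C^\infty$ topology.

We grow $K\ge1$ independent populations for a time $T$, each from one founder with unknown law, and sample each cell with probability $q$. The number of sampled cells is of order $n:=Kqe^{rT}$. We consider sequences of experiments in which

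$$q\to0,\qquad qe^{rT}\to\infty. \tag{A}$$

Let $\lambda_1$ be the spectral gap of the motion along an ancestral lineage (Section 2.2), and put

$$n_{\rm eff}:=n\,q^{\min(1,\,2\lambda_1/r)}.$$

**Theorem 1.** *There is a residual set $\mathcal R\subset\mathcal M_\tau$ for which the following holds under* (A).

1. *For each compact $\Theta\subset\mathcal M_\tau$ there is an estimator, using only the data, $(K,T,q)$ and $\Theta$, that converges in probability to $(\nabla\Psi,b,d)$ whenever $\theta\in\Theta\cap\mathcal R$ and $n_{\rm eff}\to\infty$.*
2. *Arbitrarily close to each $\theta\in\mathcal R$ there is $\theta'\in\mathcal R$ with a different drift and the following property. For each founder law of $\theta$ there is a founder law of $\theta'$ such that, unless $n_{\rm eff}\to\infty$, no estimator of the drift is consistent under both models. If $n_{\rm eff}\to0$, the total variation distance between the two laws of the data tends to zero.*

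For a single population, whose size is of order $N=e^{rT}$, the condition $n_{\rm eff}\to\infty$ reads

$$n\gg N^{\min\left(\frac12,\ \frac{2\lambda_1}{r+2\lambda_1}\right)}.$$

For example, $\lambda_1=r/10$ gives $N^{1/6}$. Both regimes occur, since adding a constant to $b$ changes $r$ and leaves $\lambda_1$ unchanged.

The exponent has a simple origin. A typical sampled cell meets its nearest sampled relative at a time about

$$L:=r^{-1}\ln(1/q)$$

before the measurement. The shape of the tree at this depth determines the ancestral dynamics up to a change of coordinates. To find the coordinates, one must correlate the tree with the measured states. A typical cell retains a correlation $e^{-\lambda_1L}$ with its ancestor at depth $L$, and so contributes information $q^{2\lambda_1/r}$. A fraction of order $q$ of the cells have a close sampled relative, and each of these contributes information of order one. The larger contribution sets the threshold.

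Theorem 4 extends this picture to unknown diffusion, where each relaxation mode has its own threshold. Theorem 5 shows that $n\gg\sqrt N$ suffices without any genericity assumption.

Several ingredients have precedents.

- The boundary $2\lambda_1=r$ is that of Kesten and Stigum [9]. It also governs estimation rates for a neutral Ornstein–Uhlenbeck trait on a given tree [10]. Here the states shape the tree, the unknowns are functions, and the transition concerns consistency as $q\to0$.
- The scale $\sqrt N$ is the birthday scale for sampling relatives; see [11].
- Exact ambiguities of single-type birth–death trees are described in [12, 13]. Our ambiguity is spatial and asymptotic, and is related to the $h$-transform of superprocesses [14].
- Tree shape generically identifies pure-birth models with finitely many types [15]. Our argument for diffusions is in the spirit of the use of tree densities for graphons [16].

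We know of no earlier matching necessary and sufficient conditions on the sampling probability for this problem.

### Organization of the paper

Section 2 sets up the model and introduces *twins*, the models that sparse sampling confuses. Section 3 bounds the information available to separate twins. Section 4 shows what can be read from a sparse tree, and Section 5 proves the theorems. Genericity is proved in the appendix.

## 2 Sampling scheme and mathematical assumptions

### 2.1 The model and the data

We work with general reversible motion. A *model* is a tuple $\theta=(a,m,b,d)$ of smooth functions on $\mathcal X$. Here $a$ is a positive definite matrix field, $m$ is a positive probability density, and $b,d>0$. Cells move independently with generator

$$\mathcal Lf=\frac1{2m}\operatorname{div}(m\,a\nabla f),$$

and both daughters of a division start at the state of their mother. We require the top eigenvalue $r$ of $\mathcal A:=\mathcal L+b-d$ to be positive. The class $\mathcal M_\tau$ corresponds to $a=\tau I$ and $m\propto e^{-2\Psi/\tau}$.

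The *depth* of an event is the time from that event to the measurement. For each population we observe the states $X_i$ of the sampled cells and the binary tree that they span, with the depths of its branch points. We write $s_{ii'}$ for the depth of the last common ancestor of two cells in the same tree. Ancestral states are not observed, nor are divisions in which only one daughter has sampled descendants.

Each of the $K$ populations is conditioned on giving a nonempty sample, and $\hat n$ is the total number of sampled cells. The founder law $\mu_0$ is fixed along a sequence of experiments. A test or estimator is called *consistent* if it is so for every founder law.

Constants $c,C>0$ may depend on the models and on fixed test functions, but not on $(K,T,q)$. The norm $\|\cdot\|$ is the supremum norm, and we identify densities with measures.

### 2.2 Ancestral dynamics and twin models

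Let $h>0$ satisfy $\mathcal Ah=rh$. The states of living cells approach the probability distribution $\rho\propto hm$. Normalize $h$ by $\rho(h)=1$ and set

$$\pi=h\rho,\qquad w=1/h,\qquad\beta=bh,\qquad \mathcal Gf=w(\mathcal A-r)(hf)=\frac1{2\pi}\operatorname{div}(\pi a\nabla f).$$

The operator $\mathcal G$ generates the motion along a typical ancestral lineage, and $\pi$ is the ancestral distribution [17].

Let $P_s=e^{s\mathcal G}$, with kernel $p_s(x,y)$ relative to $\pi$. Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-\mathcal G$, with real $\pi$-orthonormal eigenfunctions $\phi_0=1,\phi_1,\dots$. The kernel $p_1$ is bounded above and away from zero, and

$$\|P_sf\|\le Ce^{-\lambda_js}\|f\|\qquad\text{if }\pi(f\phi_i)=0\text{ for all }i<j. \tag{1}$$

The objects $r,h,P_s,\lambda_j$, and the eigenfunctions of simple eigenvalues (up to sign), depend continuously on $\theta$.

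The model is recovered from $(a,\pi,\beta,r,\rho)$ by

$$w=\rho/\pi,\qquad m\propto\rho^2/\pi,\qquad b=\beta w,\qquad d=\beta w-r-\frac{\mathcal Gw}{w}. \tag{2}$$

Conversely, any smooth positive choice of $(a,\pi,\beta,r,\rho)$, with $\pi$ and $\rho$ probability densities, gives a model as long as the last expression is positive.

**Definition 2.** A model $\theta'$ is a *twin* of $\theta$ through a diffeomorphism $F$ of $\mathcal X$ if

$$r'=r,\quad\rho'=\rho,\quad\pi'=F_*\pi,\quad\beta'\circ F=\beta,\quad(\mathcal G'f)\circ F=\mathcal G(f\circ F)\ \text{ for all smooth }f.$$

The ancestral dynamics are moved by $F$, while the distribution of living cells stays in place. By (2), every $F$ close enough to the identity defines a twin close to $\theta$. Two twins in $\mathcal M_\tau$ are related by an isometry.

**Definition 3.** A model is *regular* if, for all $j$, the eigenvalue $\lambda_j$ is simple, $2\lambda_j\ne r$, and $\beta_j:=\pi(\beta\phi_j)\neq0$. We then fix the sign of $\phi_j$ by requiring $\beta_j>0$. The set $\mathcal R$ consists of the regular models in $\mathcal M_\tau$ for which the identity is the only isometry fixing $\phi_1$.

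A twin of a regular model is regular, with $\phi_j'=\phi_j\circ F^{-1}$. If the two models differ, then some of these eigenfunctions differ.

**Theorem 4.** *Let $\theta\ne\theta'$ be regular models, and assume* (A) *for both.*

1. *If they are not twins, there is a consistent test between them.*
2. *If they are twins, let $j$ be the first index with $\phi_j\ne\phi'_j$. There is a consistent test between them if and only if $nq^{\min(1,2\lambda_j/r)}\to\infty$.*

In one population, the finitely many modes with $2\lambda_j<r$ thus become visible one at a time, at $n=N^{2\lambda_j/(r+2\lambda_j)}$. All remaining modes become visible together at $n=\sqrt N$.

**Theorem 5.** *Assume* (A).

1. *For every compact set $\Theta$ of models there is an estimator of $(a,m,b,d)$ that is consistent at each $\theta\in\Theta$ for which $nq\to\infty$.*
2. *If $2\lambda_g>r$, where $g=\dim\mathcal X$, there are models arbitrarily close to $\theta$, with a different diffusion matrix, that cannot be consistently tested against $\theta$ unless $nq\to\infty$.*

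## 3 Indistinguishability under sparse sampling

The following bound is nonasymptotic and does not require regularity.

**Proposition 6.** *Let $\theta'$ be a twin of $\theta$ through $F$, and let $j\ge1$ be such that $\phi_i\circ F=\phi_i$ for all $i<j$. Put*

$$\kappa=\begin{cases}q^{2\lambda_j/r}&\text{if }2\lambda_j<r,\\ q\ln(1/q)&\text{if }2\lambda_j=r,\\ q&\text{if }2\lambda_j>r.\end{cases}$$

*Given $\mu_0$, define $\mu_0'$ by $h'\mu_0'\propto F_*(h\mu_0)$. For all small enough $q$, all $T\ge L$ and all $K$, the laws $\mathbf P,\mathbf P'$ of the data satisfy*

$$\mathrm{TV}(\mathbf P,\mathbf P')\le C\sqrt{n\kappa},\qquad1-\mathrm{TV}(\mathbf P,\mathbf P')\ge\tfrac14e^{-Cn\kappa}.$$

We compare both laws with a third one by propagating relative entropy from the leaves to the root. Trees with one leaf are treated separately, because it is along terminal branches that information is lost.

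### 3.1 Master equations for the observed tree

Order the daughters of each division at random. Start $\theta'$ from a cell at $F(x)$ at depth $s$. Let $M_s(x,\cdot)$ be the law of its observed tree, restricted to nonempty trees and divided by $h'(F(x))$. Let $u_s(x)$ be the total mass of $M_s(x,\cdot)$. The choice $F=\mathrm{id}$ covers $\theta$ itself.

A division is invisible if one daughter has no sampled descendant, and it is a branch point if both daughters have one. Conditioning on the first event gives the usual equations for state-dependent birth–death trees [18]. After division by $h'$ they become

$$\partial_sM=(\mathcal G+r-2\beta u)M+\beta\,M\vee_sM,\qquad\partial_su=(\mathcal G+r)u-\beta u^2. \tag{3}$$

Here $M\vee_sM$ is the image of $M\otimes M$ under joining two trees at depth $s$, and the first equation is meant in Duhamel form. Twins satisfy the same equations, with different initial conditions.

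Let $k_s(x,y)\rho(\mathrm dy)$ be the part of $M_s$ carried by one-leaf trees, and let $u_s^+$ be the mass of the remainder. Then

$$\partial_sk=(\mathcal G+r-2\beta u)k,\qquad\partial_su^+=(\mathcal G+r-2\beta u)u^++\beta u^2. \tag{4}$$

Since $u=O(q)$ on $[0,1]$, the Feynman–Kac formula gives

$$k_1(x,y)=qe^r\,p_1(x,F^{-1}y)\,(1+O(q)),\qquad u_1^+=O(q^2). \tag{5}$$

The comparison process follows $\theta$ until depth 1. At that depth, a cell at $x$ is kept with probability $qe^rh(x)P_1w(x)$ and is given a single leaf with law proportional to $p_1(x,y)\rho(\mathrm dy)$. We mark its quantities with tildes. They do not depend on $F$. They satisfy (3) and (4) for $s\ge1$, with $\tilde k_1=qe^rp_1$ and $\tilde u_1^+=0$.

Set

$$\gamma=\min(\lambda_j,3r/4),\qquad\bar u_s=\min(1,qe^{rs}),\qquad\varepsilon_s=e^{-\gamma\min(s,L)}\big(1+(s-L)_+\big).$$

**Lemma 7.** *For $s\ge1$, both $u_s$ and $\tilde u_s$ lie between $c\bar u_s$ and $C\bar u_s$, and*

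$$|u_s-\tilde u_s|\le C\bar u_s\varepsilon_s,\qquad|\ln(k_s/\tilde k_s)|\le C\varepsilon_s.$$

*Proof.* The first claim follows by comparison with the logistic equations with coefficients $\min\beta$ and $\max\beta$. In particular $\int_1^L(\|u_s\|+\|\tilde u_s\|)\,\mathrm ds\le C$, so $k_s$ and $\tilde k_s$ are of exact order $qe^{rs}$ on $[1,L]$.

The modes $i<j$ cancel in the spectral expansion of the following difference. Hence, for $s\ge1$,

$$|p_s(x,F^{-1}y)-p_s(x,y)|\le2e^{-\lambda_j(s-1)}\sup_zp_1(z,z). \tag{6}$$

Let $1\le s\le L$, so that $q\le e^{-\gamma s}$. The function $z_s=(u_s-\tilde u_s)/(qe^{rs})$ solves $\partial_sz=\mathcal Gz-\beta(u+\tilde u)z$. By (5), (6) and Duhamel's formula,

$$\|z_s\|\le Ce^{-\gamma s}+C\int_1^sqe^{rt}\|z_t\|\,\mathrm dt.$$

Since $\gamma<r$, we have $\int_1^sqe^{(r-\gamma)t}\,\mathrm dt\le Ce^{-\gamma s}$. Gronwall's lemma therefore gives $\|z_s\|\le Ce^{-\gamma s}$.

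The same argument applies to $(k_s-\tilde k_s)/(qe^{rs})$. Its equation has potential $-2\beta u$ and an additional source $-2\beta(u-\tilde u)\tilde k/(qe^{rs})=O(qe^{(r-\gamma)s})$. This proves the lemma on $[1,L]$.

At depth $L$ we have $|\ln(u/\tilde u)|\le Ce^{-\gamma L}$. Multiplying a positive solution of the second equation in (3) by a constant larger than one gives a supersolution, so this bound persists for $s\ge L$. The potentials in the equations for $k$ and $\tilde k$ then differ by at most $Ce^{-\gamma L}$. The maximum principle gives the remaining bound. ∎

### 3.2 Propagation of the entropy

For finite measures put

$$H(\tilde M|M)=\int\ln\frac{\mathrm d\tilde M}{\mathrm dM}\,\mathrm d\tilde M-|\tilde M|+|M|.$$

Write $H(\tilde M_s(x,\cdot)|M_s(x,\cdot))=E_s(x)+D_s(x)$, where $E_s$ is the contribution of the one-leaf trees. Both terms are nonnegative. Lemma 7 and the inequality $e^z-1-z\le\frac12z^2\max(1,e^z)$ give

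$$E_s\le C\bar u_s\varepsilon_s^2,\qquad|u_s^+-\tilde u_s^+|\le C\bar u_s\varepsilon_s. \tag{7}$$

**Lemma 8.** *For $s\ge1$, in Duhamel form,*

$$\partial_sD\le(\mathcal G+r)D+2\beta\tilde uE+\beta(\tilde u-u)^2-2\beta(\tilde u-u)(\tilde u^+-u^+).$$

*Proof.* The measure $\tilde M_s$ is carried by trees whose branch points all have depths in $(1,s]$. On these trees, $M_s$ and $\tilde M_s$ have positive densities $f_s$ and $\tilde f_s$. The reference measure is counting measure on shapes, Lebesgue measure on depths, and $\rho$ on leaf states.

Fix such a tree, formed by joining $\mathsf T_1$ and $\mathsf T_2$ at depth $t$. By (3), its density starts from $\beta f_t(\mathsf T_1)f_t(\mathsf T_2)$ at $s=t$ and then solves $\partial_sf=(\mathcal G+r-2\beta u)f$. The same holds with tildes.

Put $\mathcal B=\mathcal G+r-2\beta\tilde u$. The function $(\tilde f,f)\mapsto\tilde f\ln(\tilde f/f)$ is convex and homogeneous of degree one, so the chain rule gives

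$$(\partial_s-\mathcal B)\big(\tilde f\ln(\tilde f/f)\big)\le-2\beta(\tilde u-u)\tilde f.$$

Write this in Duhamel form and integrate over trees with at least two leaves. The integrals converge: for $s\le T$, the maximum principle bounds $|\ln(\tilde f/f)|$ by a constant depending on $T$ times the number of leaves.

The initial values of the trees joined at depth $s$ contribute

$$2\beta\tilde u\int\ln(\tilde f/f)\,\mathrm d\tilde M=2\beta\tilde u\,(E+D+\tilde u-u).$$

Thus $J=D+\tilde u^+-u^+$ satisfies

$$(\partial_s-\mathcal B)J\le-2\beta(\tilde u-u)\tilde u^++2\beta\tilde u\,(E+D+\tilde u-u).$$

By (4),

$$(\partial_s-\mathcal B)(u^+-\tilde u^+)=2\beta(\tilde u-u)u^++\beta(u^2-\tilde u^2).$$

Add the last two relations and use $2\tilde u(\tilde u-u)+u^2-\tilde u^2=(\tilde u-u)^2$. The source $2\beta\tilde uD$ cancels the killing term in $\mathcal B$. In Duhamel form this cancellation follows by iterating the inequality, since the propagators preserve positivity and $D$ is bounded on $[1,T]$. ∎

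*Proof of Proposition 6.* We have $D_1=u_1^+=O(q^2)$. Lemmas 7 and 8, together with (7), give

$$\|E_T+D_T\|\le C\varepsilon_T^2+Ce^{rT}\Big(q^2+\int_1^\infty e^{-rs}\bar u_s^2\varepsilon_s^2\,\mathrm ds\Big).$$

The integral over $[1,L]$ is $q^2\int_1^Le^{(r-2\gamma)s}\,\mathrm ds\le Cq\kappa$. The integral over $[L,\infty)$ and the quantity $e^{-rT}\varepsilon_T^2$ are both at most $Cq^{1+2\gamma/r}\le Cq\kappa$. Hence $\|E_T+D_T\|\le Cqe^{rT}\kappa$.

Under each model, the law of one observed tree is obtained by averaging $M_T(x,\cdot)$ over the probability measure proportional to $h\mu_0$, and then normalizing. The functional $H$ is jointly convex. It is also at least $|\tilde M|$ times the relative entropy of the normalized measures. Since $\tilde u_T\ge c$, the law $\tilde{\mathbf P}$ of $K$ nonempty comparison trees satisfies

$$H(\tilde{\mathbf P}|\mathbf P)+H(\tilde{\mathbf P}|\mathbf P')\le Cn\kappa.$$

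Pinsker's inequality gives the first claim. For the second, any event $\Omega$ satisfies

$$\tilde{\mathbf P}(\Omega)\ln\frac1{\mathbf P(\Omega)}\le H(\tilde{\mathbf P}|\mathbf P)+\ln2,$$

and likewise for $\mathbf P'$. One of $\Omega,\Omega^c$ has $\tilde{\mathbf P}$-probability at least $1/2$. Therefore $\mathbf P(\Omega)+\mathbf P'(\Omega^c)\ge\frac14e^{-Cn\kappa}$. ∎

**Remark 9.** Relative entropies add over independent trees. For a time course with small $q_i$ and $q_ie^{rT_i}\ge1$, the proposition holds with $\sum_in_i\kappa_i$ in place of $n\kappa$.

For $K=1$, knowing the founder does not restore consistency either. By (3), $M_T(x,\cdot)\ge c\int M_{T-1}(y,\cdot)\,\pi(\mathrm dy)$ for all $x$. So $1-\mathrm{TV}\ge ce^{-Cn\kappa}$ for any two founder laws, once $T\ge L+1$.

**Remark 10.** Under (A), the reweighting of [8] asymptotically removes none of the bias due to proliferation. Let $R_s(x,\cdot)$ be the integral of the reweighted empirical measure against $M_s(x,\cdot)$, with $F=\mathrm{id}$. Joining two trees averages their reweighted measures, so (3) gives $\partial_sR=(\mathcal G+r-\beta u)R$. The function $u$ solves this same linear equation. By Feynman–Kac, $R_{L/2}=(1+o(1))u_{L/2}\,\rho$ uniformly, and the maximum principle carries this relation to depth $T$. The mean reweighted distribution thus tends to $\rho$, while the marginal of the SDE tends to $m$.

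## 4 Reading the dynamics from a sparse tree

Throughout this section we assume (A).

### 4.1 A law of large numbers for subtrees

A *pattern* is a rooted binary tree with leaves labelled $1,\dots,k$ and root $o$. Give its internal vertices depths $\mathbf s=(s_v)$, decreasing away from the root, and give its leaves depth zero. For functions $f_1,\dots,f_k$, set $\Phi_i=wf_i$ at leaf $i$. At a vertex $v$ with children $v',v''$, set

$$\Phi_v=\beta\,(P_{s_v-s_{v'}}\Phi_{v'})(P_{s_v-s_{v''}}\Phi_{v''}).$$

Start from a cell at $x$ at depth $\sigma$. Sum over ordered tuples $(i_1,\dots,i_k)$ of distinct sampled descendants whose genealogy is the given pattern. Then

$$\mathbf E_x\sum\chi(\mathbf s)\prod_{l}f_l(X_{i_l})=h(x)\,qe^{r\sigma}\int_{s_o\le\sigma}\chi(\mathbf s)\,P_{\sigma-s_o}\Phi_o(x)\prod_{v}2qe^{rs_v}\,\mathrm ds_v. \tag{8}$$

This is the many-to-few formula [19]. It follows by induction on $k$, by splitting at the root. Each edge of length $t$ contributes the mean semigroup $e^{t\mathcal A}f=e^{rt}hP_t(wf)$, each internal vertex contributes $2b$, and each leaf contributes $q$. The total edge length is $\sigma+\sum_vs_v$.

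Let $Z$ be the number of sampled descendants and put $\nu=qe^{r\sigma}$. By (8), the $k$-th factorial moment of $Z$ is at most $C_k\nu^k$. In particular $\mathbf E_xZ^k\le C\nu$ when $\sigma\le L+O(1)$.

**Lemma 11.** *We have $\ln(\hat n/n)=O_{\mathbf P}(1)$. Moreover, let $0\le\sigma\le L+O(1)$. Let $Y$ be a function of the observed tree descending from a cell at depth $\sigma$, equal to zero on the empty tree. Put $\psi(x)=\mathbf E_xY$, and suppose that $\|\psi\|\le A\nu$ and $\sup_x\mathbf E_xY^2\le B\nu$. Then the sum $\Sigma$ of $Y$ over all cells at depth $\sigma$ in all populations satisfies*

$$\frac\Sigma{\hat n}=\frac{\rho(\psi)}\nu+O_{\mathbf P}\Big(Ae^{-c(T-\sigma)}+\sqrt{(A^2+B)/n}\Big).$$

*Here $\sigma,Y,A,B$ may depend on the experiment.*

*Proof.* Let $\mathcal Z_t$ be one unconditioned population at time $t$, viewed as a point measure. Formula (8) with $q=1$ gives

$$\mathbf E_x\mathcal Z_t(f)^2=e^{rt}hP_t(wf^2)+2h\int_0^te^{r(t+s)}P_{t-s}\big(\beta\,(P_s(wf))^2\big)\,\mathrm ds. \tag{9}$$

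If $\rho(f)=0$, then $\pi(wf)=0$. For $0<c<\min(\lambda_1,r/2)$, (1) then gives

$$\mathbf E_x\mathcal Z_t(f)^2\le Ce^{2(r-c)t}\|f\|^2. \tag{10}$$

By (9), the martingale $e^{-rt}\mathcal Z_t(h)$ converges in $L^2$ to a limit $W$, and $\inf_x\mathbf P_x(W>0)>0$. Lévy's zero–one law shows that $W>0$ almost surely on survival.

Let $\omega$ be the sample size of this population divided by $qe^{rT}$. The sampling noise in $\omega$ has variance $O(1/(qe^{rT}))$. Applying (10) to $1-h$, we obtain $\omega\to W$ in $L^2$. Hence $\mathbf P(\omega>0)\ge c$ and

$$\limsup\mathbf P(0<\omega<\delta)\le\mathbf P(0<W<2\delta).$$

The ratio $\hat n/n$ is an average of $K$ copies of $\omega$ conditioned to be positive, so its mean is bounded. If it is below $\delta$, at least half of the copies are below $2\delta$. By Markov's inequality this has probability at most $2\mathbf P(\omega<2\delta\mid\omega>0)$. The first claim follows.

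Next put $\alpha=\rho(\psi)/\nu$ and $Y'=Y-\alpha Z$. Since $\mathbf E_xZ=\nu hP_\sigma w$, the function $\psi'(x)=\mathbf E_xY'$ satisfies $\rho(\psi')=0$ and $\|\psi'\|\le CA\nu$. Also $\mathbf E_xY'^2\le C(A^2+B)\nu$.

Let $\Xi$ be the sum of $Y'$ over one population, and let $t=T-\sigma$. The subtrees are independent given $\mathcal Z_t$, so (10) yields

$$|\mathbf E\,\Xi|\le CA\nu e^{(r-c)t},\qquad\mathbf E\,\Xi^2\le CA^2\nu^2e^{2(r-c)t}+C(A^2+B)\nu e^{rt}.$$

Since $\Xi=0$ when the sample is empty, conditioning on a nonempty sample changes only the constants. Sum over the $K$ populations and use $n=K\nu e^{rt}$. This gives

$$\mathbf E(\Sigma-\alpha\hat n)^2\le Cn^2\big(A^2e^{-2ct}+(A^2+B)/n\big),$$

and the first claim completes the proof. ∎

In particular, taking $\sigma=0$, we have in probability

$$\frac1T\ln\frac{\hat n}{Kq}\to r,\qquad\frac1{\hat n}\sum_if(X_i)\to\rho(f). \tag{11}$$

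In the next two subsections, $L'$ is any deterministic sequence with $L'-L\to0$.

### 4.2 The shape of the tree determines the model up to twins

Fix a pattern with at least two leaves. Let $\chi$ be continuous and compactly supported in the open cone of real vectors $(t_v)$ that decrease away from the root. Take all $f_l=1$, and apply Lemma 11 with $\sigma=L+O(1)$ and $A,B=O(1)$. Since $P_sw\to1$ uniformly, (8) gives

$$\frac1{\hat n}\sum\chi\big((s_v-L')_v\big)\ \longrightarrow\ \int\chi(\mathbf t)\,\pi(\Phi_{\mathbf t})\prod_v2e^{rt_v}\,\mathrm dt_v \tag{12}$$

in probability. Here $\Phi_{\mathbf t}$ is computed like $\Phi_o$, but with the constant $1$ in place of $w$ at each leaf.

**Lemma 12.** *Let $\theta$ be regular, and let $\theta'$ have the same limits in* (11) *and* (12). *Suppose that $\theta'$ is regular, or that both models belong to $\mathcal M_\tau$. Then they are twins.*

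*Proof.* Consider the expressions built from $1$ by repeated use of the operations

$$(f_1,f_2)\mapsto\beta\,(P_{s_1}f_1)(P_{s_2}f_2),\qquad s_1,s_2\ge0.$$

Each expression has a value $\Phi$ in the first model and a value $\Phi'$ in the second. By (12) and continuity in the times, $\pi(\Phi)=\pi'(\Phi')$.

Let $\mathcal F$ be the linear span of the values $\Phi$. The product $\beta\Phi_1\Phi_2$ is again an expression. Hence $\Phi\mapsto\Phi'$ extends to a well-defined linear isometry $U$ from $\mathcal F\subset L^2(\beta\pi)$ into $L^2(\beta'\pi')$.

The space $\mathcal F$ contains $\beta P_s\beta=\beta\sum_je^{-\lambda_js}\beta_j\phi_j$ for all $s\ge0$. The $\lambda_j$ are distinct and the $\beta_j$ are nonzero, so uniqueness of Dirichlet series shows that $\mathcal F$ is dense. We extend $U$ to $L^2$.

We have $U1=1$ and $U(\beta P_sf)=\beta'P_s'Uf$, first on $\mathcal F$ and then on $L^2$. It follows that

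$$U(\beta f)=\beta'Uf,\qquad UP_s=P_s'U,\qquad\pi'(Uf)=\pi(f).$$

By elliptic regularity $C^\infty=\bigcap_k\operatorname{Dom}\mathcal G^k$, and likewise for $\mathcal G'$. So $U$ maps smooth functions to smooth functions.

For $f_1,f_2\in\mathcal F$ we have $U(\beta f_1f_2)=\beta'\,Uf_1\,Uf_2$, and therefore $U(f_1f_2)=Uf_1\,Uf_2$. Since $f_1$ and $Uf_1$ are bounded, this extends to $f_2\in L^2$. For smooth $f_2$ it then extends to $f_1\in L^2$. Thus $U$ is multiplicative on $C^\infty$.

The complexification of $U$ sends the $g$ coordinate characters of the torus to smooth functions of modulus one. These define a smooth map $G:\mathcal X\to\mathcal X$ with $Uf=f\circ G$ for trigonometric polynomials, and hence for all continuous $f$. We obtain

$$G_*\pi'=\pi,\qquad\beta'=\beta\circ G,\qquad\mathcal G'(f\circ G)=(\mathcal Gf)\circ G.$$

The second-order terms give $DG\,a'\,DG^{\top}=a\circ G$. So $G$ is a local diffeomorphism, and therefore a finite covering.

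If $a=a'=\tau I$, the number of sheets is $\int|\det DG|=1$. If $\theta'$ is regular, then $U$ has dense range, which again forces one sheet. The models are twins through $F=G^{-1}$. ∎

### 4.3 Distant relatives reveal the slow modes

For smooth $f$ and $\chi\in C_c(\mathbb R)$, set

$$S(f,\chi)=\frac1{\hat n}\sum_{i\ne i'}f(X_i)\,\chi(s_{ii'}-L'),$$

where the sum is over pairs in the same tree. Mode $i$ enters $S$ at the scale $q^{\lambda_i/r}$. These scales are unknown, so we use the sign of a determinant, which does not depend on them.

Given $f_0,\dots,f_j$ and $\chi_0,\dots,\chi_j$, define square matrices with indices in $\{0,\dots,j\}$ by

$$\mathsf S_{kl}=S(f_k,\chi_l),\qquad\mathsf R_{ki}=\rho(f_k\phi_i),\qquad\mathsf C_{il}=2\beta_i\int\chi_l(t)e^{(r-\lambda_i)t}\,\mathrm dt.$$

**Lemma 13.** *Suppose that $\lambda_j<\lambda_{j+1}$, that $\det(\mathsf{RC})\ne0$, and that $nq^{2\lambda_j/r}\to\infty$. With probability tending to one, $\det\mathsf S$ has the sign of $\det(\mathsf{RC})$.*

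*Proof.* Decompose $f=\sum_{i\le j}\rho(f\phi_i)\,h\phi_i+f^\perp$. Then $wf^\perp$ is $\pi$-orthogonal to $\phi_0,\dots,\phi_j$.

For $h\phi_i$, the marked terminal branch in (8) contributes $P_s\phi_i=e^{-\lambda_is}\phi_i$. The other branch contributes $P_sw=1+o(1)$. Lemma 11 applies with $A=Cq^{\lambda_i/r}$ and $B=C$. Since $n^{-1/2}=o(q^{\lambda_j/r})$, it gives

$$S(h\phi_i,\chi_l)=q^{\lambda_i/r}\big(\mathsf C_{il}+o_{\mathbf P}(1)\big),\qquad i\le j.$$

For $f^\perp$, (1) allows $A=Cq^{\lambda_{j+1}/r}$, so $S(f^\perp,\chi_l)=o_{\mathbf P}(q^{\lambda_j/r})$. Since $\mathsf R$ is invertible, these estimates combine into

$$\mathsf S=\mathsf R\,\operatorname{diag}(q^{\lambda_i/r})\,\big(\mathsf C+o_{\mathbf P}(1)\big).$$

Taking determinants proves the claim. ∎

**Lemma 14.** *Let $\theta,\theta'$ be regular twins whose eigenfunctions first differ at index $j$. The functions $f_k$ and $\chi_l$ can be chosen so that $\det(\mathsf{RC})>0>\det(\mathsf R'\mathsf C')$.*

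*Proof.* Twins have $\mathsf C=\mathsf C'$. Distinct exponentials are linearly independent, so we can choose the $\chi_l$ with $\det\mathsf C>0$.

Let $V$ be the span of $\phi_0,\dots,\phi_{j-1}$. Neither $\phi_j$ nor $\phi_j'$ lies in $V$. Suppose that $\phi_j\circ F^{-1}=\alpha\phi_j+\varphi$, with $\alpha>0$ and $\varphi\in V$. Composition with $F^{-1}$ then acts on $V\oplus\mathbb R\phi_j$ and fixes $V$ pointwise. It preserves the supremum norm, so its positive and negative powers are bounded. This forces $\alpha=1$ and then $\varphi=0$, contradicting $\phi_j'\ne\phi_j$.

Thus $\phi_j$ and $\phi'_j$ are not positively proportional modulo $V$. There is therefore a smooth $f_j$, orthogonal to $V$ in $L^2(\rho)$, with $\rho(f_j\phi_j)>0>\rho(f_j\phi_j')$. Choose $f_0,\dots,f_{j-1}$ dual to $\phi_0,\dots,\phi_{j-1}$ in $L^2(\rho)$. Then $\det\mathsf R=\rho(f_j\phi_j)$ and $\det\mathsf R'=\rho(f_j\phi_j')$. ∎

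### 4.4 Close relatives reveal the whole model

Correlations between close relatives were used to infer transition rates in [5]. In our setting, close relatives become numerous when $nq\to\infty$.

**Lemma 15.** *Suppose that $nq\to\infty$. For smooth $f$ and $\chi\in C_c((0,\infty))$, in probability,*

$$\frac1{q\hat n}\sum_{i\ne i'}f(X_i)f(X_{i'})\chi(s_{ii'})\ \longrightarrow\ 2\int\chi(s)e^{rs}\,\rho\Big(b\,\big(e^{s(\mathcal A-r)}f\big)^2\Big)\mathrm ds. \tag{13}$$

*Any two models with the same limits in* (11) *and* (13) *are equal.*

*Proof.* Take $\sigma$ fixed beyond the support of $\chi$. Then $|Y|\le CZ(Z-1)$, and the factorial moment bounds allow $A,B=O(q)$ in Lemma 11. After division by $q$, the error is $O_{\mathbf P}(e^{-cT}+(nq)^{-1/2})$. Formula (8) identifies the limit.

Suppose that two models have the same limits. They share $r$ and $\rho$, and letting $s\to0$ in (13) shows that they share $b$. Let $\mathcal D=\mathcal A-\mathcal A'$. The identity $\rho((\mathcal A-r)f)=0$ and differentiation at $s=0$ give

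$$\rho(\mathcal Df)=0,\qquad\rho(bf\,\mathcal Df)=0\qquad\text{for all smooth }f.$$

In the second identity, take for $f$ a smooth function $\zeta$ times a cosine of frequency $Mk$, with $k\in\mathbb Z^g$ and $M\to\infty$. The term of order $M^2$ gives $\int\rho b\zeta^2\,k^\top(a-a')k=0$. Hence $a=a'$.

It follows that $\mathcal D=\mathbf v\cdot\nabla+\delta$, with $\mathbf v=\frac12a\nabla\ln(m/m')$ and $\delta=d'-d$. After integration by parts, the two identities read

$$\delta\rho=\operatorname{div}(\rho\mathbf v),\qquad2\delta b\rho=\operatorname{div}(b\rho\mathbf v).$$

Eliminating $\delta$ gives $\operatorname{div}(\rho\mathbf v/b)=0$. Testing against $\ln(m/m')$ gives $\mathbf v=0$. Thus $m=m'$ and $\delta=0$. ∎

### 4.5 Locating the informative depth

The depth $L$ depends on the unknown growth rate, and the estimate of $r$ in (11) is too coarse to locate it. Pair counts are precise enough.

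**Lemma 16.** *There is a statistic $\hat L$, computed from the data and $q$, with the following property. If $n\ge q^{-\epsilon}$ for some $\epsilon>0$, then* (12) *and Lemma 13 remain true with $L'=\hat L$.*

*Proof.* Put $\ell=\ln(1/q)$. Let $\Gamma(s)$ be the number of ordered pairs $i\ne i'$ with $s_{ii'}\le s$, divided by $\hat n$. For $s\le L+O(1)$, apply (8), (1) and Lemma 11 with $\sigma=s$, $A=Cqe^{rs}$ and $B=C$. This gives

$$\Gamma(s)=\frac{2\beta_0}r\,qe^{rs}\Big(1+O_{\mathbf P}\Big(e^{-cs}+e^{-c(T-s)}+\frac{n^{-1/2}}{qe^{rs}}\Big)\Big).$$

Since $\Gamma$ is nondecreasing, the first integer $s^*$ with $\Gamma(s^*)\ge1$ satisfies $s^*=L+O_{\mathbf P}(1)$. Define

$$\hat s=s^*-\lceil\sqrt\ell\,\rceil,\qquad\hat r=\ln\frac{\Gamma(\hat s+1)}{\Gamma(\hat s)}.$$

With probability arbitrarily close to one, $\hat s$ takes one of boundedly many deterministic values. Applying the estimate at each of them gives $\hat r-r=O_{\mathbf P}(e^{-c\sqrt\ell})$. Hence $\ell/\hat r-L=o_{\mathbf P}(1/\ell)$.

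Let $\hat L$ be the multiple of $1/\ell$ nearest to $\ell/\hat r$, and set $\hat L=0$ if this is undefined. With probability tending to one, $\hat L$ equals $\lfloor\ell L\rfloor/\ell$ or $(\lfloor\ell L\rfloor+1)/\ell$. Both are valid deterministic choices of $L'$. ∎

## 5 Trajectory inference at the optimal sampling rate

### 5.1 Testing between two models

*Proof of Theorem 4.* Suppose that the models are not twins. If $r$ or $\rho$ differs, (11) gives a consistent test. Otherwise they share $L$, and by Lemma 12 some statistic (12) has different limits under the two models.

Now suppose that they are twins and that $nq^{\min(1,2\lambda_j/r)}\to\infty$. If $2\lambda_j<r$, Lemmas 13 and 14 give a consistent test. If $2\lambda_j>r$, Lemma 15 gives one.

Conversely, if this quantity does not tend to infinity, it is bounded along a subsequence. Along that subsequence, Proposition 6 bounds the sum of the two error probabilities of any test away from zero. ∎

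### 5.2 From tests to estimators

We build estimators from tests, in the manner of Le Cam and Birgé [20].

Fix a compact set $\Theta$ of models and a subset $\Theta_0$. For each $\theta\in\Theta_0$, fix a family of *admissible* sequences of experiments. Call two models *separated* if they have disjoint open neighbourhoods, together with a rule that selects one of the two from the data and is correct in the following sense. Under any $\theta\in\Theta_0$ in either neighbourhood, and along any sequence admissible for $\theta$, the rule selects the neighbourhood containing $\theta$ with probability tending to one.

The limits in (11), (12) and (13) are continuous in the model. A statistic of this kind therefore separates two models whenever its limits differ and it converges for all nearby $\theta\in\Theta_0$.

**Lemma 17.** *Suppose that each $\theta_0\in\Theta_0$ is separated from each $\theta_1\in\Theta\setminus\{\theta_0\}$. Then one estimator is consistent at every $\theta\in\Theta_0$ along every sequence admissible for $\theta$.*

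*Proof.* The set of such pairs $(\theta_0,\theta_1)$ is a separable metric space. It is therefore covered by countably many products $V_i\times V_i'$ of separating neighbourhoods. Let rule $i$ discard the neighbourhood that it does not select.

Let $I$ be the largest integer in $[0,1/q]$ such that the first $I$ rules do not discard all of $\Theta$. Let $\hat\theta$ be a remaining point, chosen as a fixed function of the outcomes of these rules.

Fix $\theta\in\Theta_0$ and an open neighbourhood $O$ of $\theta$. The compact set $\Theta\setminus O$ is covered by finitely many $V_i'$ with $\theta\in V_i$. Let $I_0$ bound their indices. With probability tending to one, none of the first $I_0$ rules discards $\theta$. On this event $I\ge I_0$, and all of $\Theta\setminus O$ is discarded. Hence $\hat\theta\in O$. ∎

*Proof of Theorem 1.* The set $\mathcal R$ is residual by Proposition 18 below.

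For part 1, take $\Theta_0=\Theta\cap\mathcal R$. Call a sequence admissible if (A) holds and $n_{\rm eff}\to\infty$. Lemma 16 applies along every such sequence, so we use $L'=\hat L$.

Let $\theta_0\in\Theta_0$ and $\theta_1\in\Theta\setminus\{\theta_0\}$. If they are not twins, Lemma 12 shows that a statistic in (11) or (12) separates them.

If they are twins, they are related by a nontrivial isometry. By the definition of $\mathcal R$, their eigenfunctions differ at $j=1$. There are two cases.

- If $2\lambda_1<r$, take the test functions of Lemma 14. Choose neighbourhoods on which $2\lambda_1<r$, the eigenvalue $\lambda_1$ is simple, and $\det(\mathsf{RC})$ keeps its sign. By Lemma 13, the sign of $\det\mathsf S$ separates the models.
- If $2\lambda_1>r$, choose neighbourhoods on which this inequality persists. Admissibility then means $nq\to\infty$, and Lemma 15 separates the models.

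Lemma 17 gives the estimator.

For part 2, let $\theta'$ be the twin of $\theta$ through a small translation $z\ne0$. It belongs to $\mathcal R$. By (2), its drift is given by

$$\nabla\Psi'=\nabla\Psi+\frac\tau2\nabla\ln\frac{\pi(\cdot-z)}{\pi}.$$

If the drifts were equal, $\pi$ and hence $\mathcal G$ would be invariant under $z$. Simplicity of $\lambda_1$ would give $\phi_1(\cdot-z)=\pm\phi_1$. The translation $2z$ would then fix $\phi_1$, which is excluded. So the drifts differ, and a consistent estimator of the drift would give a consistent test. Both claims now follow from Proposition 6 with $j=1$. ∎

*Proof of Theorem 5.* For part 1, take $\Theta_0=\Theta$, and call a sequence admissible if (A) holds and $nq\to\infty$. Apply Lemmas 15 and 17.

For part 2, the map $(\phi_1,\dots,\phi_{g-1})$ has constant rank, less than $g$, on some open set. Hence there is a nonzero smooth vector field that is tangent to its fibres and supported in a small ball. Its flow $F$ at a small positive time fixes $\phi_0,\dots,\phi_{g-1}$ and defines a twin close to $\theta$. Proposition 6 applies with $j=g$ and $\kappa=q$.

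If $a'=a$, then $F$ would be an isometry of the Riemannian metric $a^{-1}$. It equals the identity on an open set, so it would be the identity everywhere. Thus $a'\ne a$. ∎

## 6 Discussion

For generic time-homogeneous models, the obstacle raised in [8] is a matter of sampling depth. Under (A), the shape of the tree determines the ancestral dynamics up to a change of coordinates. The costly step is to place those dynamics in gene expression space, and $n_{\rm eff}$ measures the information available for it.

This has two consequences for experimental design. For a fixed number of sequenced cells, $n_{\rm eff}$ increases with $q$, which favours sampling a few populations deeply. Also, slowly relaxing features, such as long-lived cell types, become visible with far fewer cells than rapid fluctuations do.

The results have limits. They concern consistency: we prove no rate of convergence, the constants depend on the model and the dimension, and the estimator of Lemma 17 is not a practical algorithm. The positive results assume time-independent coefficients, a known $q$ and an exactly dated tree. The lower bound survives errors in the tree that are generated from it by a model-independent mechanism, since these cannot increase total variation. Finally, we do not determine the exact threshold for all nonregular models, such as those with constant birth and death rates, although Theorem 5 and Proposition 6 apply to them.

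## Appendix A. Genericity of the assumptions

**Proposition 18.** *The set $\mathcal R$ contains a countable intersection of open dense subsets of $\mathcal M_\tau$.*

*Proof.* **Step 1: regularity.** The conditions of Definition 3 for the indices up to a given $j$ are open. To show that they are dense, we use Albert's theorem [21]. It states that, for a smooth self-adjoint elliptic operator on a compact connected manifold, the smooth potentials whose addition makes all eigenvalues simple form a residual set.

A small change of $d$ therefore makes the spectrum simple. Adding a small constant to $b$ moves $r/2$ off the spectrum without changing $\mathcal G$. Finally, adding the same small function $\zeta$ to $b$ and $d$ leaves $\mathcal A$ unchanged and adds $\pi(\zeta h\phi_i)$ to $\beta_i$. We can thus make $\beta_0,\dots,\beta_j$ nonzero.

**Step 2: a criterion for asymmetry.** Every isometry of $\mathcal X$ has the form $F(x)=Ox+z$, with $O$ a signed permutation matrix. In terms of Fourier coefficients, let

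$$I_k(\phi)=\hat\phi(k)^2\,\overline{\hat\phi(2k)}.$$

Then $I_k(\phi\circ F)=I_{Ok}(\phi)$. Suppose that the $2g$ numbers $I_k(\phi)$, for $k$ a signed coordinate vector, are distinct. They are nonzero, because $I_{-k}=\overline{I_k}$. If $\phi\circ F=\phi$, distinctness forces $O$ to be the identity, and then $\hat\phi(k)\ne0$ forces $z=0$.

Let $\Pi$ be the $L^2(\mathrm dx)$ projection onto the space $\mathcal V$ of real trigonometric polynomials with these frequencies $k$ and $2k$. The criterion says that a certain nonzero homogeneous polynomial does not vanish at $\Pi\phi$. For $\phi=\phi_1$, it is an open condition among models with $\lambda_1$ simple. It remains to show that it is dense.

**Step 3: perturbing the first eigenfunction.** Replace $\pi$ by the probability density proportional to $e^\xi\pi$, keeping $a,\beta,r,\rho$ fixed. By (2), this gives a model in $\mathcal M_\tau$ for small smooth $\xi$. Let $\phi^\xi$ be its first eigenfunction, chosen close to $\phi=\phi_1$. We claim that the map $(\alpha,\xi)\mapsto\alpha\,\Pi\phi^\xi\in\mathcal V$ has surjective differential at $(1,0)$.

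The first variation $\dot\phi$ in the direction $\xi$ solves

$$(\mathcal G+\lambda_1)\dot\phi=-\frac\tau2\nabla\xi\cdot\nabla\phi-\dot\lambda_1\phi.$$

Let $\zeta\in\mathcal V$ be orthogonal to the range of the differential. Then $\int\zeta\phi\,\mathrm dx=0$, so there is a smooth $\eta$ with $(\mathcal G+\lambda_1)\eta=\zeta/\pi$ and $\pi(\eta\phi)=0$. For every $\xi$,

$$0=\int\zeta\dot\phi\,\mathrm dx=-\frac\tau2\int\eta\,\pi\,\nabla\xi\cdot\nabla\phi\,\mathrm dx.$$

Hence $\operatorname{div}(\eta\pi\nabla\phi)=0$. By the chain rule for Lipschitz functions, $\operatorname{div}(|\eta|\pi\nabla\phi)=0$ almost everywhere. Testing against $\phi$ gives

$$\int|\eta|\,\pi\,|\nabla\phi|^2\,\mathrm dx=0.$$

If $\eta\not\equiv0$, then $\phi$ is constant on some ball, and it vanishes there by the eigenvalue equation. This contradicts unique continuation for second-order elliptic equations. Thus $\eta=0$ and $\zeta=0$, which proves the claim.

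Restrict $\xi$ to a finite-dimensional space on which the differential is still surjective. The map is then open near $(1,0)$. The zero set of a nonzero polynomial has empty interior, so the criterion of Step 2 holds for some arbitrarily small $\xi$. ∎
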